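# Minimax-Optimal Local Model Reconstruction for Federated Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning (FL) share model updates instead of data. An eavesdropper can still use these updates to estimate the model that a client would have trained alone, and then infer sensitive attributes from it. For least squares regression in dimension $d$, Diana et al. (2025) state a reconstruction error of order $d^2/\sqrt n$ after $n$ observed rounds. They assume that the global model is independent of the client's past updates and that the updates satisfy an eigenvalue condition. We give an attack with error of order $\sqrt{d/n}$ that needs neither assumption when training uses FedAvg with nondegenerate gradient noise. We also determine the minimax error up to absolute constants, jointly in the dimension, confidence level, number of rounds, number of clients, local steps, learning rate, noise level and condition number. A new attack is necessary: the earlier one can converge to the wrong model under its own hypotheses.

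## 1 Introduction

Federated learning (FL) trains a shared model through repeated exchanges between a server and clients who keep their data (McMahan et al. 2017). These exchanges leak information. In particular, an adversary may reconstruct a client's *optimal local model*, the minimizer of her own empirical loss (Driouich et al. 2022). Diana et al. (2025) showed that this model supports strong attribute inference attacks on regression tasks.

Their main theorem bounds the error of a passive reconstruction attack on least squares regression with stochastic gradients. It grows like $d^2$ and has no matching lower bound. It assumes that the broadcast model is independent of the client's earlier updates, which, as they note, is not true in FedAvg. It also depends on an eigenvalue that is assumed to be positive and is not related to the training parameters.

In this paper, we analyze the actual FedAvg feedback loop. Gradient noise hides a client's update, but it also moves the global model, and so shows the adversary how the client responds to different inputs. Quantifying both effects gives the optimal reconstruction error.

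We make the following contributions:

- We show that the existing attack is inconsistent, and that its hypotheses alone do not make the local model identifiable (Sec. 3).
- We give a passive attack on FedAvg with error of order $\sqrt{d/n}$, without the independence and eigenvalue assumptions (Theorem 1). In the setting of Diana et al., once their eigenvalue exceeds the noise level, the attack improves their stated error by a factor $d^{3/2}$ (Theorem 2).
- We prove matching upper and lower bounds on the minimax error, with no logarithmic gap (Theorem 3), and compare passive and active adversaries (Sec. 4.2).

## 2 Preliminaries

### 2.1 Federated Learning

Client $j$ has a design matrix $X_j\in\mathbb R^{S_j\times d}$ and loss $\mathcal L_j(\theta)=\|X_j\theta-y_j\|^2/S_j$, with minimizer $\theta_j^*$ and Hessian $A_j=2X_j^\top X_j/S_j$. We assume $\mu I\preceq A_j\preceq LI$ with $\mu>0$, and write $\kappa=L/\mu$. The learning rate satisfies $\eta\le 1/L$, as in Diana et al. (2025).

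In round $t$, a selected client starts from the global model $\theta^t$, takes $K_j\ge K$ stochastic gradient steps with gradient errors $\varepsilon^t_{j,k}$, and returns $\theta_j^t$. Unrolling the steps shows that her update $u_j^t=\theta^t-\theta_j^t$ satisfies

$$
u_j^t=W_j(\theta^t-\theta_j^*)+\xi_j^t,\qquad W_j=I-(I-\eta A_j)^{K_j},\qquad \xi_j^t=\eta\sum_{k=1}^{K_j}(I-\eta A_j)^{K_j-k}\varepsilon^t_{j,k}. \tag{1}
$$

FedAvg then sets

$$
\theta^{t+1}=\theta^t-\sum_j p_j^t u_j^t. \tag{2}
$$

Here $p^t$ is a probability vector whose nonzero entries, those of the selected clients, are at least $1/N$. Uniform averaging over at most $N$ clients per round is an example.

List all gradient errors by round, then client, then step. They are adapted to a filtration, called *the past*, which also contains the models broadcast so far. We consider two conditions on each error $\varepsilon$, with $\sigma>0$ and $\alpha\in(0,1]$:

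- **(N1)** $\mathbb E[\exp(v^\top\varepsilon)\mid\text{past}]\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^d$.
- **(N2)** $\mathbb E[\varepsilon\varepsilon^\top\mid\text{past}]\succeq\alpha\sigma^2I$.

The law of an error may depend on the whole history, and its coordinates need not be independent.

Throughout, $\delta\in(0,1/8]$ and

$$
D=d+\log\frac1\delta,\qquad w=1-(1-\eta\mu)^K,\qquad \rho^2=\frac{\eta\sigma^2}{\mu w},\qquad s=w\rho .
$$

Note that $\frac12\min\{1,\eta K\mu\}\le w\le\min\{1,\eta K\mu\}$ and $s^2\le\eta^2\sigma^2K$. Norms are Euclidean or spectral, and $e_k$ is the $k$-th basis vector. The letters $C$ and $c_0$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change between occurrences.

### 2.2 Threat Model

**Honest-but-Curious Adversary.** A *passive* adversary sees $(\theta^{t_i},\theta_c^{t_i})$ in $n$ rounds $t_1<\dots<t_n$ in which the target client $c$ participates, and estimates $\theta_c^*$. We treat $\theta^0$, the weights and the inspected rounds as deterministic. Random schedules drawn before training are covered by conditioning on them.

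**Malicious Adversary.** An *active* adversary also chooses the models sent to the target, possibly using her earlier replies.

### 2.3 Local Model Reconstruction Attacks for FL

**Existing Attacks.** Farokhi et al. (2015) studied the recovery of a quadratic objective from gradient iterates. For FL, Driouich et al. (2022) gave exact recovery from full-batch updates, and stated an error of order $d^{3/2}/\sqrt n$ for stochastic updates.

Let $\Theta_{\rm in}$ have rows $(\theta^{t_i})^\top$ and let $\Theta_{\rm out}$ have rows $((u_c^{t_i})^\top,1)$. Diana et al. (2025) estimate $\theta_c^*$ by the last row of $(\Theta_{\rm out}^\top\Theta_{\rm out})^\dagger\Theta_{\rm out}^\top\Theta_{\rm in}$. They assume coordinatewise sub-Gaussian errors, global models independent of the target's earlier errors, and $\lambda_{\min}(\Theta_{\rm out}^\top\Theta_{\rm out}/n)\ge\underline\lambda$. With $K=K_c$ and $\mu=\lambda_{\min}(A_c)$, the explicit form of their Theorem 1 is a squared error of order

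$$
\frac{d^3\eta^2\sigma^2K}{w^2}\cdot\frac{d+\log(d/\delta)}{n\underline\lambda}. \tag{3}
$$

We know of no later improvement for this problem. The recent attacks of Diana et al. (2026) and Quan and Montana (2026) use active adversaries.

**Related Statistical Methods.** The estimator above regresses inputs on noisy outputs. In linear calibration it is called the inverse estimator (Krutchkoff 1967), and its inconsistency is well known (Berkson 1969). Our attack is the classical calibration estimator (see Brown 1982). Our contribution is its analysis inside FedAvg and the matching lower bound.

The upper bound uses ideas from linear system identification (Simchowitz et al. 2018). Like Jedra and Proutiere (2020), we compare a random Gram matrix with a deterministic one and then apply a self-normalized inequality. They estimate the transition matrix of a fully observed, time-invariant system with i.i.d. noise. Our system varies with time, has martingale noise, and is seen at arbitrary rounds, and the unknown belongs to a single client. Lemma 3 adapts the one-sided exponential method of Ziemann (2022) and Ziemann et al. (2023).

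## 3 Limits of the Existing Guarantee for Least Squares Regression

The derivation of (3) treats the regression noise as independent of $\Theta_{\rm out}$. However, the same vectors $\xi_c^t$ appear in both. This has two consequences.

**Proposition 1.** *Let $K_c=K=1$ and $\eta\le1/2$, and let the errors be i.i.d. $\mathcal N(0,\sigma^2I)$, so that $s=\eta\sigma$.*

*(a) Let $A_c=2I$ and $w=2\eta$. Let the global models be i.i.d. $\mathcal N(0,\tau^2I)$, independent of the errors. Then almost surely $\Theta_{\rm out}^\top\Theta_{\rm out}/n$ has a positive definite limit, and the estimator of Diana et al. converges to*
$$\frac{w^2\tau^2}{w^2\tau^2+s^2}\,\theta_c^* .$$

*(b) Let $s\le1$ and let all global models be $0$. There are two clients with optimal models at distance $\sigma/2$ whose messages have the same law. For both, $\lambda_{\min}(\Theta_{\rm out}^\top\Theta_{\rm out}/n)\ge s^2/4$ for all large $n$, almost surely.*

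*Proof.* (a) An update $u$ has mean $-w\theta_c^*$ and covariance $(w^2\tau^2+s^2)I\succ0$. Also $\operatorname{Cov}(\theta,u)=w\tau^2I$. The estimator is the intercept of the regression of $\theta$ on $u$. By the law of large numbers it converges to $\mathbb E\theta-\operatorname{Cov}(\theta,u)\operatorname{Cov}(u)^{-1}\mathbb Eu$, which is the stated limit.

(b) Take $(A_c,\theta_c^*)=(2I,\sigma e_1/2)$ and $(\operatorname{diag}(1,2,\dots,2),\sigma e_1)$. In both cases the updates are i.i.d. $\mathcal N(-se_1,s^2I)$. The limiting quadratic form at $(v,v_0)\in\mathbb R^d\times\mathbb R$ is
$$s^2\|v\|^2+(v_0-sv_1)^2\ge s^2\|v\|^2/2+v_0^2/3 .$$
Its smallest eigenvalue is therefore at least $s^2/3$. ∎

Since (3) tends to zero, part (a) shows that it cannot hold as stated. Part (b) shows that a guarantee based only on $\underline\lambda$ must require $\underline\lambda$ to be at least of order $s^2$, whatever the estimator.

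## 4 Reconstructing the Local Model in FL

We first present the passive attack and establish the optimal error (Sec. 4.1). We then quantify the advantage of an active adversary (Sec. 4.2).

### 4.1 Passive Approach for Linear Least Squares

By (1), the expected update is an affine function of the global model that vanishes at $\theta_c^*$. Algorithm 1 fits this function and returns its root. It takes $O(nd^2+d^3)$ operations and uses no training parameter.

> **Algorithm 1: Passive reconstruction of the local model**
>
> **Input:** $(\theta^{t_i},\theta_c^{t_i})$ for $i=1,\dots,n$.
> 1. Set $u_i=\theta^{t_i}-\theta_c^{t_i}$.
> 2. Find $(\hat W,\hat b)$ minimizing $\sum_i\|u_i-W\theta^{t_i}-b\|^2$ over $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.
> 3. Return $\hat\theta_c=-\hat W^{-1}\hat b$, or $0$ if the fit is not unique or $\hat W$ is singular.

Let $m^t=\mathbb E\theta^t$, which is the trajectory of FedAvg with exact gradients. Put $\bar m=\frac1n\sum_im^{t_i}$ and $\Delta=\|\theta_c^*-\bar m\|$.

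**Theorem 1 (Informal statement).** *Consider FedAvg under (N1) and (N2), with any participation schedule and any inspected rounds. If $n\ge C_\alpha\kappa ND/w$, then with probability at least $1-\delta$,*

$$
\|\hat\theta_c-\theta_c^*\|^2\le C_\alpha\,\frac{d+\log(1/\delta)}{n\min\{1,\eta K\mu\}}\left(\frac{\eta\sigma^2}{\mu}+\kappa N\Delta^2\right). \tag{4}
$$

Appendix A.1 contains the full statement and the proof. The first term in (4) comes from averaging the target's noise. The second comes from extrapolating from the global models to $\theta_c^*$. It does not depend on $\sigma$, because the noise in the updates and the fluctuations of the global model are both proportional to $\sigma$.

The next theorem allows any server and is directly comparable with (3). We call the global models *exogenous* if they all belong to the past before training starts. This formalizes the independence assumption of Diana et al.

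**Theorem 2.** *Let the target follow (1) with $K_c=K$, and let the global models depend arbitrarily on the past. Fix $n\ge D$ and $\underline\lambda\ge Cs^2$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Theta_{\rm out}^\top\Theta_{\rm out}/n$. With probability at least $1-\delta$, either $\lambda_-<\underline\lambda$ or*

$$
\|\hat\theta_c-\theta_c^*\|^2\le \frac{C\rho^2D'}{n\underline\lambda}\le C\,\frac{\eta^2\sigma^2K}{w^2}\cdot\frac{D'}{n\underline\lambda},
$$

*where:*

*(a) $D'=d\log(2\lambda_+/\underline\lambda)+\log(1/\delta)$ under (N1);*

*(b) $D'=D$ under (N1), if the global models are exogenous;*

*(c) $D'=d\log(1/\delta)$ if the global models are exogenous, (N1) holds only along the coordinate axes, and $\underline\lambda\ge Cds^2$.*

The proof is in Appendix A.2. Case (c) uses the noise and independence assumptions of Diana et al. For fixed $\delta$, its squared error is smaller than (3) by a factor of order $d^3\max\{1,\eta K\mu\}$.

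We now turn to optimality. Let $\mathcal P(R)$ be the class of FedAvg instances with $\theta^0=0$, all $K_j=K$, conditions (N1) and (N2) with $\alpha=1/2$, and $\|\theta_j^*\|,\|m^t\|\le R$ for all $j$ and $t$. For a given schedule, let $\mathfrak M$ be the infimum of all $r$ such that some estimator has squared error at most $r$ with probability at least $1-\delta$ on every instance in $\mathcal P(R)$. The estimator may know the parameters of the class. Define

$$
w_L=1-(1-\eta L)^K,\qquad\chi=1-\frac w{w_L},\qquad
\Psi=\min\left\{R^2,\ \frac{\eta\sigma^2D}{\mu wn}+R^2\min\Big\{\chi^2,\frac{\kappa ND}{wn}\Big\}\right\}.
$$

Since $wI\preceq W_c\preceq w_LI$, the number $\chi$ measures the prior uncertainty about $W_c$.

**Theorem 3.** *For every schedule and every $n\ge1$, $\mathfrak M\le C\Psi$. Conversely, let $N\ge2$, let the weights be uniform, and let the adversary inspect the target's first $n$ rounds. Then $\mathfrak M\ge c_0\Psi$ for each of these schedules:*

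*(i) two disjoint groups of $N$ clients alternate, with the target's group in even rounds;*

*(ii) the same $N$ clients participate in every round, and $N\ge\min\{\kappa,\eta KL\}$.*

*The lower bound holds even if the adversary knows the other clients' data and sees every message up to round $t_n$.*

The proof is in Appendix A.3. By (i), the worst-case minimax squared error is $\Theta(\Psi)$ for all parameter values with $N\ge2$. For example, suppose $\chi\ge1/2$ and $\eta\sigma^2/\mu\le\kappa NR^2$. For small $\epsilon$, reaching error $\epsilon R$ then takes $\Theta(\kappa ND/(w\epsilon^2))$ rounds, and Algorithm 1 attains this number.

**Toy Example Illustration.** Let $N$ clients participate in every round with uniform weights, $A_j=2I$, $K_j=1$, $\sum_j\theta_j^*=0$ and i.i.d. $\mathcal N(0,\sigma^2I)$ errors. The global model is an ergodic Gaussian autoregression with stationary covariance $s^2I/(Nw(2-w))$. By the ergodic theorem, the computation in Proposition 1(a) still applies, and the earlier estimator converges to
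$$\frac{w}{w+N(2-w)}\,\theta_c^* .$$
For $N=10$ and $w=0.1$ this is $\theta_c^*/191$, which is almost the global optimum $0$. Algorithm 1 converges in probability to $\theta_c^*$.

### 4.2 Active Approach

An active adversary can spread the inputs widely, which removes the cost of extrapolation.

**Proposition 2.** *Let $n\ge2d$ and $K_c=K$, and assume (N1) and $\|\theta_c^*\|\le R$. At confidence $1-\delta$, the minimax squared error of an active adversary with $n$ rounds is $\Theta(\min\{R^2,\eta\sigma^2D/(\mu wn)\})$.*

The proof is in Appendix A.4. Thus the term of $\Psi$ that involves $N$ is the cost of remaining passive.

## 5 Discussion and Conclusions

We have determined how accurately an eavesdropper can reconstruct a local least squares model from FedAvg. The bounds carry over to attribute inference. Suppose coordinate $k$ is a binary sensitive attribute and $\|\hat\theta_c-\theta_c^*\|\le r<|\theta_c^*[k]|$. Then $\mathcal L_c(\hat\theta_c)\le\mathcal L_c(\theta_c^*)+Lr^2/2$. Proposition 1 of Diana et al. (2025) guarantees accuracy $1-4\mathcal L_c(\theta)/\theta[k]^2$ for the attack on a model $\theta$. The attack on $\hat\theta_c$ therefore has accuracy at least

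$$
1-\frac{4\mathcal L_c(\theta_c^*)+2Lr^2}{(|\theta_c^*[k]|-r)^2}.
$$

Our noise model has limits. For independently sampled mini-batches, (N1) and (N2) may hold only while the local iterates stay in a bounded set. Theorem 1 then holds with the probability of leaving that set added to $\delta$: apply it to the process whose errors are replaced by Gaussian ones after the first exit. Reshuffled epochs have conditionally biased errors and are not covered.

The lower bound is a worst-case statement. It uses general positive definite Hessians and Gaussian errors whose covariance is known up to a factor of two, and known exactly when $K=1$. Particular schedules, discrete noise, or an exactly known covariance with $K\ge2$ may leak more. We leave these cases open.

## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
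- Berkson, J. 1969. Estimation of a linear function for a calibration line. *Technometrics* 11.
- Brown, P. J. 1982. Multivariate calibration. *J. Royal Statistical Society B* 44.
- Diana, F.; Marfoq, O.; Xu, C.; Neglia, G.; Giroire, F.; and Thomas, E. 2025. Attribute inference attacks for federated regression tasks. *AAAI*. arXiv:2411.12697.
- Diana, F.; Xu, C.; Nusser, A.; and Neglia, G. 2026. No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063.
- Driouich, I.; Xu, C.; Neglia, G.; Giroire, F.; and Thomas, E. 2022. Local model reconstruction attacks in federated learning and their uses. arXiv:2210.16205.
- Farokhi, F.; Shames, I.; Rabbat, M. G.; and Johansson, M. 2015. On reconstructability of quadratic utility functions from the iterations in gradient methods. arXiv:1509.05500.
- Hsu, D.; Kakade, S. M.; and Zhang, T. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.
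- Jedra, Y.; and Proutiere, A. 2020. Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937.
- Krutchkoff, R. G. 1967. Classical and inverse regression methods of calibration. *Technometrics* 9.
- McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Quan, Y.; and Montana, G. 2026. Client-side probing of deleted ridge statistics in federated unlearning. arXiv:2609.04475.
- Simchowitz, M.; Mania, H.; Tu, S.; Jordan, M. I.; and Recht, B. 2018. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
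- Ziemann, I. 2022. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.
- Ziemann, I.; Tsiamis, A.; Lee, B.; Jedra, Y.; Matni, N.; and Pappas, G. J. 2023. A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.

## Appendix A Theoretical Results

A random vector $Y$ *has proxy* $H$ if $\mathbb E\exp(b^\top Y)\le\exp(b^\top Hb/2)$ for all $b$. By (N1) and successive conditioning, $\sum_lB_l\varepsilon_l$ has proxy $\sigma^2\sum_lB_lB_l^\top$ when the matrices $B_l$ are deterministic. We use the following known results.

- **(T1)** For $\epsilon\le1$, the unit sphere of $\mathbb R^p$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^p$. For a $1/2$-net, $\|M\|\le2\max_v\|Mv\|$, where $v$ ranges over the net.
- **(T2)** (Hsu, Kakade and Zhang 2012.) If $Y$ has proxy $H$, then $\|Y\|^2\le2\operatorname{tr}H+3\|H\|x$ with probability at least $1-e^{-x}$.
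- **(T3)** (Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 1.) Let the rows of $Z$ be predictable, let the entries of $g$ be adapted with conditional proxy $\nu^2$, and let $G_0\succ0$ be deterministic. With probability at least $1-e^{-x}$,
$$g^\top Z(G_0+Z^\top Z)^{-1}Z^\top g\le\nu^2\big(\log\det(I+G_0^{-1}Z^\top Z)+2x\big).$$
- **(T4)** (Pinelis 1994, Theorem 3.1.) For martingale differences $\phi_l$ in Euclidean space and $\lambda,r>0$,
$$\mathbb P\Big(\big\|\textstyle\sum_l\phi_l\big\|\ge r\Big)\le2e^{-\lambda r}\Big\|\prod_l\mathbb E_{l-1}\big[e^{\lambda\|\phi_l\|}-\lambda\|\phi_l\|\big]\Big\|_\infty .$$

The vector $\xi_j^t$ has conditional proxy $Q_j=\eta^2\sigma^2\sum_{k=0}^{K_j-1}(I-\eta A_j)^{2k}$. For $r\in[0,1)$,

$$\sum_{k=0}^{K_j-1}r^{2k}=\frac{1-r^{K_j}}{1-r}\cdot\frac{1+r^{K_j}}{1+r},$$

and the last factor lies in $[1/2,1]$. Diagonalizing $A_j$ gives

$$
\tfrac12\eta\sigma^2A_j^{-1}W_j\preceq Q_j\preceq\eta\sigma^2A_j^{-1}W_j. \tag{5}
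$$

For an invertible deterministic matrix $T$, put $x_i=T(\theta^{t_i}-\theta_c^*)$ and $\gamma_i=TW_c^{-1}\xi_c^{t_i}$. Let $Z$ have rows $(x_i^\top,1)$, let $\Gamma$ have rows $\gamma_i^\top$, and let $\Pi$ be the orthogonal projection onto the column space of $Z$. Write $\bar x=\frac1n\sum_ix_i$ and $V=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. When $V\succ0$, let $a=Z(Z^\top Z)^{-1}e_{d+1}$. Minimizing over the intercept and inverting by blocks give

$$
n\,v^\top Vv=\min_{v_0}\|Z(v,v_0)\|^2,\qquad \|a\|^2=e_{d+1}^\top(Z^\top Z)^{-1}e_{d+1}=\frac{1+\bar x^\top V^{-1}\bar x}{n}. \tag{6}
$$

### A.1 Full statement and proof of Theorem 1

**Theorem 1.** *Assume (1) and (2), and that all clients satisfy (N1) and (N2). Let $\Sigma_t$ be the covariance that $\theta^t$ would have under i.i.d. $\mathcal N(0,\sigma^2I)$ errors, and put*
$$\Omega=\frac1n\sum_i\big[(m^{t_i}-\bar m)(m^{t_i}-\bar m)^\top+\Sigma_{t_i}\big].$$
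*If $n\ge C_\alpha\kappa ND/w$, then $\Omega\succeq\frac{\eta\sigma^2}{8LN}I$, and with probability at least $1-\delta$,*

$$
\|\hat\theta_c-\theta_c^*\|^2\le C_\alpha\frac{\rho^2D}{n}\Big(1+(\bar m-\theta_c^*)^\top\Omega^{-1}(\bar m-\theta_c^*)\Big).
$$

*In particular, (4) holds.*

Condition (N2) makes the global model move in every direction. Some such condition is needed: under (N1) alone, training could be noiseless and start at its fixed point. The matrix $\Omega$ also records any movement caused by initialization or client selection.

*Proof.* We take $T=I$ and use Lemmas 1–3, which follow the proof.

**Step 1: the global model fluctuates in every direction.** Put

$$\bar W_t=\sum_jp_j^tW_j,\qquad \bar\xi^t=\sum_jp_j^t\xi_j^t,\qquad \bar Q_t=\sum_j(p_j^t)^2Q_j,\qquad \zeta^t=\theta^t-m^t .$$

Then $wI\preceq\bar W_t\preceq I$, $\zeta^0=0$, $\Sigma_0=0$, and

$$
\zeta^{t+1}=(I-\bar W_t)\zeta^t-\bar\xi^t,\qquad \Sigma_{t+1}=(I-\bar W_t)\Sigma_t(I-\bar W_t)+\bar Q_t .
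$$

Let $\tau^2=\eta\sigma^2/(4LN)$. Since $p_j^t/N\le(p_j^t)^2\le p_j^t$, inequality (5) gives

$$
2\tau^2\bar W_t\preceq\bar Q_t\preceq\frac{\eta\sigma^2}{\mu}\bar W_t. \tag{7}
$$

In particular $\bar Q_t\succeq\tau^2(I-(I-\bar W_t)^2)$, so
$$\tau^2I-\Sigma_{t+1}\preceq(I-\bar W_t)(\tau^2I-\Sigma_t)(I-\bar W_t).$$
By induction, $\Sigma_t\succeq\tau^2(1-(1-w)^{2t})I$. The $t_i$ are distinct, so $\sum_i\Sigma_{t_i}\succeq\tau^2(n-1/w)I$. As $n\ge2/w$, we obtain $\Omega\succeq\tau^2I/2$.

**Step 2: dependence between rounds.** Fix $v\in\mathbb R^d$ and let $Y=(v^\top\zeta^{t_i})_{i\le n}$. Then $Y=\sum_lB_l\varepsilon_l$ for deterministic $n\times d$ matrices $B_l$. Its proxy $H=\sigma^2\sum_lB_lB_l^\top$ is the covariance of $Y$ under i.i.d. $\mathcal N(0,\sigma^2I)$ errors. We claim that, for every $n$,

$$
\operatorname{tr}H=\sum_iv^\top\Sigma_{t_i}v,\qquad \sigma^2\|B_l\|_F^2\le\rho^2\|v\|^2,\qquad\|H\|\le\rho^2\|v\|^2. \tag{8}
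$$

The first claim follows from the definition of $\Sigma_t$.

An error made in round $t$ enters $\zeta^{t+1+k}$ through a matrix of norm at most $\eta(1-w)^k$. Thus $\|B_l\|_F^2\le\eta^2\|v\|^2/w$, and the second claim follows from $\eta\le1/\mu$.

For the third, take $b\in\mathbb R^n$. Put $\beta_t=b_i$ if $t=t_i$, and $\beta_t=0$ otherwise. Define $g_t=0$ for $t>t_n$, and $g_t=(I-\bar W_t)g_{t+1}+\beta_tv$ for $t\le t_n$. Summing the identities
$$g_t^\top\zeta^t-g_{t+1}^\top\zeta^{t+1}=\beta_tv^\top\zeta^t+g_{t+1}^\top\bar\xi^t$$
gives $b^\top Y=-\sum_tg_{t+1}^\top\bar\xi^t$. Hence, by (7),

$$
b^\top Hb=\sum_tg_{t+1}^\top\bar Q_tg_{t+1}\le\frac{\eta\sigma^2}\mu\sum_tg_{t+1}^\top\bar W_tg_{t+1}.
$$

By convexity, $((1-\omega)x+y)^2\le(1-\omega)x^2+y^2/\omega$ for $\omega\in(0,1]$. Applying this in an eigenbasis of $\bar W_t$ yields

$$
\|g_t\|^2\le\|g_{t+1}\|^2-g_{t+1}^\top\bar W_tg_{t+1}+\beta_t^2\|v\|^2/w .
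$$

Summing over $t$ gives $\sum_tg_{t+1}^\top\bar W_tg_{t+1}\le\|b\|^2\|v\|^2/w$. This proves (8).

**Step 3: the Gram matrix.** Define the deterministic matrix $G\succ0$ by

$$
z^\top Gz=n\big[(v^\top(\bar m-\theta_c^*)+v_0)^2+v^\top\Omega v\big],\qquad z=(v,v_0).
$$

Fix $z$ with $z^\top Gz=1$. Then $Zz=y+Y$, where $y_i=v^\top(m^{t_i}-\theta_c^*)+v_0$, and $\|y\|^2+\operatorname{tr}H=1$. Step 1 gives $\|v\|^2\le2/(n\tau^2)$. So both upper bounds in (8) are at most

$$\nu^2:=\frac{2\rho^2}{n\tau^2}=\frac{8\kappa N}{wn}.$$

By (T2), $\|Zz\|^2\le2\|y\|^2+2\|Y\|^2\le4+6\nu^2x$ with probability at least $1-e^{-x}$. Taking $x=5/(6\nu^2)$, and using Lemma 3 for the lower tail, we get

$$
\mathbb P(\|Zz\|>3)\le e^{-5/(6\nu^2)},\qquad \mathbb P\big(\|Zz\|\le\sqrt{\alpha/8}\big)\le e^{-\alpha^2/(128\nu^2)}.
$$

Apply the first bound on a $1/2$-net, and the second on a $(\sqrt\alpha/60)$-net, of the unit sphere for the norm $\|G^{1/2}z\|$. The total failure probability is at most
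$$5^{d+1}e^{-5/(6\nu^2)}+(180/\sqrt\alpha)^{d+1}e^{-\alpha^2/(128\nu^2)}\le\delta/2,$$
by the assumption on $n$. Outside this event, $\|ZG^{-1/2}\|\le6$. The smallest singular value of $ZG^{-1/2}$ is then at least $\sqrt{\alpha/8}-\sqrt\alpha/10\ge\sqrt\alpha/4$. Thus

$$
\frac\alpha{16}G\preceq Z^\top Z\preceq36\,G. \tag{9}
$$

**Step 4: conclusion.** By (5), each $\gamma_i$ has conditional proxy $W_c^{-1}Q_cW_c^{-1}\preceq\rho^2I$. Apply Lemma 2 with $G_0=\alpha G/16$. With probability at least $1-\delta$, both (9) and $\|\Pi\Gamma\|^2\le C_\alpha\rho^2D$ hold.

On this event, (6) and (9) give $\lambda_{\min}(V)\ge\alpha\tau^2/32$. Since $\rho^2/\tau^2=4\kappa N/w$, the hypothesis of Lemma 1 holds when the constant in the assumption on $n$ is large enough. Finally,

$$
\|a\|^2\le\frac{16}\alpha e_{d+1}^\top G^{-1}e_{d+1}=\frac{16}{\alpha n}\Big(1+(\bar m-\theta_c^*)^\top\Omega^{-1}(\bar m-\theta_c^*)\Big),
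$$

and Lemma 1 completes the proof. ∎

**Lemma 1.** *If $V\succ0$ and $4\|\Pi\Gamma\|^2\le n\lambda_{\min}(V)$, then*
$$\|T(\hat\theta_c-\theta_c^*)\|\le2\|\Gamma^\top a\|\le2\|\Pi\Gamma\|\,\|a\| .$$

*Proof.* Let $X$ have rows $(x_i-\bar x)^\top$. The least squares affine fit of $\gamma_i$ on $x_i$ has intercept $\Gamma^\top a$ and slope $J=\Gamma^\top X(X^\top X)^{-1}$. Since $\Pi X=X$, we have $\|J\|\le\|\Pi\Gamma\|/\sqrt{n\lambda_{\min}(V)}\le1/2$. As $u_i=W_cT^{-1}(x_i+\gamma_i)$, the map fitted by Algorithm 1 is
$$\theta\mapsto W_cT^{-1}\big[(I+J)T(\theta-\theta_c^*)+\Gamma^\top a\big].$$
Its unique root satisfies $T(\hat\theta_c-\theta_c^*)=-(I+J)^{-1}\Gamma^\top a$. Now use $\|(I+J)^{-1}\|\le2$ and $\Pi a=a$. ∎

**Lemma 2.** *Suppose each $\gamma_i$ has proxy $\nu^2I$ given the past at the start of round $t_i$, and let $G_0\succ0$ be deterministic. With probability at least $1-\delta/2$, for all $r\ge1$,*
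$$G_0\preceq Z^\top Z\preceq rG_0\quad\Longrightarrow\quad\|\Pi\Gamma\|^2\le C\nu^2\big(d\log(2r)+\log(1/\delta)\big).$$

*Proof.* Apply (T3) to $g=\Gamma v$ for all $v$ in a $1/2$-net, with $x=d\log5+\log(2/\delta)$. Under the premise, $(Z^\top Z)^{-1}\preceq2(G_0+Z^\top Z)^{-1}$. So (T1) gives $\|\Pi\Gamma\|^2\le8\nu^2((d+1)\log(1+r)+2x)$. ∎

**Lemma 3.** *Let $\varepsilon_1,\dots,\varepsilon_\ell$ satisfy (N1) and (N2). Let $y$ and $B_1,\dots,B_\ell$ be deterministic, and put $H=\sigma^2\sum_lB_lB_l^\top$. Suppose $\|y\|^2+\operatorname{tr}H=1$, $\|H\|\le\nu^2$, and $\sigma^2\|B_l\|_F^2\le\nu^2$ for all $l$. Then*
$$\mathbb P\Big(\big\|y+\textstyle\sum_lB_l\varepsilon_l\big\|^2\le\alpha/8\Big)\le e^{-\alpha^2/(128\nu^2)}.$$

*Proof.* Rescale so that $\sigma=1$. Put $\beta=\alpha/(16\nu^2)$, $f_l=\|B_l\|_F^2$, and

$$Y_l=y+\sum_{k\le l}B_k\varepsilon_k,\qquad P_l=\Big(I+8\beta\sum_{k>l}B_kB_k^\top\Big)^{-1}.$$

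Then $P_\ell=I$, $\frac12I\preceq P_l\preceq I$, and $8\beta B_l^\top P_lB_l\preceq I$. The Woodbury identity gives

$$
P_{l-1}=P_l-8\beta P_lB_l(I+8\beta B_l^\top P_lB_l)^{-1}B_l^\top P_l\preceq P_l-4\beta P_lB_lB_l^\top P_l. \tag{10}
$$

A scalar with proxy $1$ has fourth moment at most $16$. Minkowski's inequality over the rows of $B_l$ therefore gives $\mathbb E_{l-1}\|B_l\varepsilon_l\|^4\le16f_l^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, condition (N2), and $16\beta f_l\le\alpha$, we get

$$
\mathbb E_{l-1}e^{-\beta\|B_l\varepsilon_l\|^2}\le1-\alpha\beta f_l+8\beta^2f_l^2\le e^{-\alpha\beta f_l/2}.
$$

Next,
$$Y_l^\top P_lY_l\ge Y_{l-1}^\top P_lY_{l-1}+2Y_{l-1}^\top P_lB_l\varepsilon_l+\tfrac12\|B_l\varepsilon_l\|^2 .$$
The Cauchy–Schwarz inequality, (N1) and (10) now give

$$
\begin{aligned}
\mathbb E_{l-1}e^{-\beta Y_l^\top P_lY_l}&\le\exp\big(-\beta Y_{l-1}^\top P_lY_{l-1}+4\beta^2\|B_l^\top P_lY_{l-1}\|^2-\alpha\beta f_l/4\big)\\
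&\le\exp\big(-\beta Y_{l-1}^\top P_{l-1}Y_{l-1}-\alpha\beta f_l/4\big).
\end{aligned}
$$

Iterating, $\mathbb Ee^{-\beta\|Y_\ell\|^2}\le\exp(-\beta\|y\|^2/2-\alpha\beta\operatorname{tr}H/4)\le e^{-\alpha\beta/4}$. By Markov's inequality, the probability in the statement is at most $e^{-\alpha\beta/8}$. ∎

### A.2 Proof of Theorem 2

Take $T=W_c$. Then $\gamma_i=\xi_c^{t_i}$ and $\Theta_{\rm out}=Z+[\Gamma,\,0]$. Under (N1), each $\gamma_i$ has conditional proxy $s^2I$, because $\|Q_c\|\le\eta^2\sigma^2\sum_{k<K}(1-\eta\mu)^{2k}\le s^2$. Hence $\Gamma v$ has proxy $s^2I_n$ for each unit vector $v$. By (T1) and (T2), with probability at least $1-\delta/2$,

$$
\|\Gamma\|^2\le4s^2\big(2n+3d\log5+3\log(2/\delta)\big)\le28s^2n\le n\underline\lambda/9 .
$$

Suppose also that $\lambda_-\ge\underline\lambda$. The perturbation inequality for singular values gives
$$\tfrac49n\underline\lambda\,I\preceq Z^\top Z\preceq\tfrac{16}9n\lambda_+I .$$
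By (6), $\lambda_{\min}(V)\ge4\underline\lambda/9$ and $\|a\|^2\le9/(4n\underline\lambda)$. Lemma 1 applies and gives $\|\hat\theta_c-\theta_c^*\|\le2\|\Gamma^\top a\|/w$. Since $\rho=s/w$, it remains to show that $\|\Gamma^\top a\|^2\le Cs^2D'\|a\|^2$ outside a further event of probability $\delta/2$.

(a) Apply Lemma 2 with $G_0=\frac49n\underline\lambda I$ and $r=4\lambda_+/\underline\lambda$.

(b) Condition on the initial $\sigma$-field, which fixes $a$. Then $\Gamma^\top a$ has proxy $s^2\|a\|^2I$, and (T2) applies.

(c) Write $v^\top\varepsilon$ as a convex combination of the variables $\pm\|v\|_1\varepsilon[k]$. Jensen's inequality gives (N1) with $d\sigma^2$ in place of $\sigma^2$. The bounds on $\|\Gamma\|$, $Z$ and $a$ needed for Lemma 1 therefore hold when $\underline\lambda\ge Cds^2$.

Condition as in (b). Then $\Gamma^\top a$ is the sum of the martingale differences $\phi_{i,k}=a_i\eta(I-\eta A_c)^{K-k}\varepsilon_{c,k}^{t_i}$. Omit those that vanish identically. A scalar $X$ with proxy $\sigma^2$ satisfies $\mathbb Ee^{X^2/(4\sigma^2)}\le\sqrt2$. By Jensen's inequality over the coordinates,

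$$\mathbb E\big[e^{\|\phi_{i,k}\|^2/b_{i,k}^2}\mid\text{past}\big]\le2,\qquad b_{i,k}=2\sqrt d\,\sigma\eta|a_i|(1-\eta\mu)^{K-k}.$$

Each factor in (T4) is then at most $e^{\lambda^2b^2}$, where $b=b_{i,k}$. For $\lambda b\le1$, this follows from $e^x-x\le e^{x^2}$ and Jensen's inequality. For $\lambda b>1$, it follows from $\lambda x\le\lambda^2b^2/4+x^2/b^2$. Since $\sum b_{i,k}^2\le4ds^2\|a\|^2$, optimizing over $\lambda$ gives $\|\Gamma^\top a\|^2\le16ds^2\|a\|^2\log(4/\delta)$ with probability at least $1-\delta/2$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** The estimator $0$ has squared error at most $R^2$.

Let bars denote averages over the inspected rounds, and put $\tilde\theta=\bar\theta-\bar u_c/w_L$. Then
$$\tilde\theta-\theta_c^*=(I-W_c/w_L)(\bar m-\theta_c^*+\bar\zeta)-\bar\xi_c/w_L,\qquad \|I-W_c/w_L\|\le\chi .$$
The vector $\bar\zeta$ has proxy $\rho^2I/n$ by (8). So does $\bar\xi_c/w_L$, because $Q_c\preceq s^2I$. By (T2), $\|\tilde\theta-\theta_c^*\|^2\le C(\rho^2D/n+\chi^2R^2)$ with probability at least $1-\delta$.

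If $n\ge C\kappa ND/w$, Theorem 1 with $\Delta\le2R$ gives squared error $C(\rho^2D/n+R^2\kappa ND/(wn))$. Otherwise $\chi^2\le1\le C\kappa ND/(wn)$, and $\tilde\theta$ already satisfies that bound. Choosing the estimator with the smallest guarantee gives $\mathfrak M\le C\Psi$.

**Lower bound.** We construct two families in $\mathcal P(R)$, indexed by $h\in\mathbb R^d$, and apply Lemma 4 below. Only the target depends on $h$, and all errors are independent centered Gaussians. Let $P_h$ be the law of all messages up to round $t_n$. Any Hessian $A\succ0$ and optimum $\theta^*$ are realized by the dataset $X=(dA/2)^{1/2}$, $y=X\theta^*$.

For $x\in[\mu,L]$, write

$$\omega(x)=1-(1-\eta x)^K,\qquad q(x)=\eta^2\sigma^2\sum_{k=0}^{K-1}(1-\eta x)^{2k}=\frac{\eta\sigma^2}{x}\cdot\frac{1-(1-\eta x)^{2K}}{2-\eta x}.$$

The function $\omega$ is strictly increasing, $q$ is nonincreasing, and $xq(x)$ is increasing.

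**First family: unknown location.** Give every client Hessian $\mu I$ and error covariance $\sigma^2I$. Let $\theta_c^*=h$ with $\|h\|\le R$, and let all other optima be $0$. Then $m^{t+1}=(1-w)m^t+wp_c^th$, so $\|m^t\|\le R$. By (5), $q(\mu)\ge w^2\rho^2/2$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_h\|P_0)=\frac{nw^2\|h\|^2}{2q(\mu)}\le\frac{n\|h\|^2}{\rho^2}.$$

Lemma 4 yields

$$\mathfrak M\ge c_0\min\{R^2,\rho^2D/n\}. \tag{11}$$

**Second family: unknown curvature.** Assume $\chi>0$, since otherwise (11) suffices. We vary the target's Hessian while keeping the law of her update at $\theta=0$ fixed.

Put $\mu'=\min\{2\mu,L\}$. Then $\omega(\mu')-w\ge\chi w$. Indeed, if $\mu'=L$, the left side equals $\chi w_L$. Otherwise it is at least $(1-w)-(1-w)^2=w(1-w)$, and $\chi\le1-w$.

Let $w_0=(1+\chi/2)w$ and $r=R/2$. For $\|h\|\le\chi w/6$, define

$$
F_h=he_1^\top+e_1h^\top-h_1e_1e_1^\top,\qquad W_h=w_0I+F_h,\qquad\vartheta(h)=w_0r\,W_h^{-1}e_1 .
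$$

The matrix $F_h$ is symmetric and linear in $h$, with $F_he_1=h$ and $\|F_h\|_F\le\sqrt2\|h\|$. The spectrum of $W_h$ therefore lies in $[w,(1+\chi)w]$. So $A_h=\omega^{-1}(W_h)$ has spectrum in $[\mu,\mu']$.

Give the target Hessian $A_h$, optimum $\vartheta(h)$, and error covariance $\sigma^2q(\mu')q(A_h)^{-1}$. Since $q(\mu')\ge q(\mu)/2$, this covariance lies between $\sigma^2I/2$ and $\sigma^2I$. Her update is

$$
u_c^t=W_h\theta^t-w_0re_1+\mathcal N\big(0,q(\mu')I\big),\qquad q(\mu')\ge\frac{\eta\sigma^2w}{4\mu}. \tag{12}
$$

Give all other clients Hessian $LI$ and error covariance $\sigma^2I$. The $N-1$ clients selected with the target have optimum $-w_0re_1/((N-1)w_L)$, whose norm is at most $r$. In schedule (i), the clients of the other group have optimum $0$. In every round $\sum_jp_j^tW_j\theta_j^*=0$, so $m^t=0$ for all $t$ and $h$.

*Separation.* We have $\vartheta(h)-re_1=-rW_h^{-1}h$, which has norm at most $r/6$. In particular, the family lies in $\mathcal P(R)$. Also $W_h(\vartheta(h)-\vartheta(h'))=-F_{h-h'}\vartheta(h')$. The right side has norm at least $(1-\sqrt2/6)\,r\|h-h'\|$, and $\|W_h\|\le2w$. Hence

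$$
\|\vartheta(h)-\vartheta(h')\|\ge\frac{3R}{16w}\|h-h'\|. \tag{13}
$$

*Fluctuations.* Let $v_t=\|\mathbb E_h\theta^t(\theta^t)^\top\|$, so $v_0=0$. We show that $v_t\le6\eta\sigma^2/(LN)$ in every round in which the target participates. By (5), $q(L)\le\eta\sigma^2w_L/L$.

In schedule (i), note that $(1-w_L)^2q(\mu')\le\eta^2\sigma^2K(1-\eta L)^{2K}\le q(L)$. For even $t$,

$$
v_{t+2}\le(1-w_L)^2\Big(v_t+\frac{q(\mu')+(N-1)q(L)}{N^2}\Big)+\frac{q(L)}N\le(1-w_L)v_t+w_L\frac{2\eta\sigma^2}{LN}.
$$

In schedule (ii), use $w\le w_L$, $\kappa w\le\eta KL$, and $w_L\ge\frac12\min\{1,\eta KL\}$. These give
$$\kappa w/w_L\le\min\{\kappa,\,2\max\{1,\eta KL\}\}\le2N .$$
Thus $q(\mu')\le\eta\sigma^2w/\mu\le2N\eta\sigma^2w_L/L$. Since $N\ge2$, we also have $\bar W_t\succeq w_LI/2$. Therefore

$$
v_{t+1}\le\Big(1-\frac{w_L}2\Big)v_t+\frac{q(\mu')+(N-1)q(L)}{N^2}\le\Big(1-\frac{w_L}2\Big)v_t+\frac{w_L}2\cdot\frac{6\eta\sigma^2}{LN}.
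$$

In both cases the claim follows by induction.

*Information.* Given the earlier messages, only the law of the target's message depends on $h$. By the chain rule and (12),

$$
\mathrm{KL}(P_h\|P_0)=\sum_{i=1}^n\frac{\mathbb E_h\|F_h\theta^{t_i}\|^2}{2q(\mu')}\le\frac{24\,n}{\kappa Nw}\|h\|^2 .
$$

Lemma 4, with radius $\chi w/6$ and separation (13), yields

$$
\mathfrak M\ge c_0R^2\min\{\chi^2,\kappa ND/(wn)\}. \tag{14}
$$

Finally, $\Psi\le\min\{R^2,\rho^2D/n\}+R^2\min\{\chi^2,\kappa ND/(wn)\}$. So (11) and (14) prove the theorem. ∎

The next lemma combines Fano's inequality with the Bretagnolle–Huber inequality in the standard way (see Tsybakov 2009, Chapter 2).

**Lemma 4.** *Let laws $P_h$ and parameters $\vartheta(h)$ be indexed by the ball $\|h\|\le r_0$ in $\mathbb R^d$. Suppose $\mathrm{KL}(P_h\|P_0)\le\iota\|h\|^2$ and $\|\vartheta(h)-\vartheta(h')\|\ge g\|h-h'\|$. For every estimator $\hat\vartheta$, there is an $h$ such that*
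$$P_h\big(\|\hat\vartheta-\vartheta(h)\|^2\ge c_0g^2\min\{r_0^2,D/\iota\}\big)>\delta .$$

*Proof.* Suppose first that $\log(1/\delta)\ge d$. Choose $h$ with $\|h\|^2=\min\{r_0^2,\log(1/(6\delta))/\iota\}$. Since $\delta\le1/8$, we have $\log(1/(6\delta))\ge c_0D$. The two error probabilities of any test between $P_0$ and $P_h$ sum to at least $\frac12e^{-\mathrm{KL}(P_h\|P_0)}\ge3\delta$. Under one of these laws, the estimation error is therefore at least $g\|h\|/2$ with probability greater than $\delta$.

Otherwise $d>\log(1/\delta)>2$ and $d\ge D/2$. Put $r^2=\min\{r_0^2,d/(8\iota)\}$. By a volume argument, the ball of radius $r$ contains $2^d$ points at mutual distance at least $r/2$. For a uniformly chosen point, the mutual information with the observations is at most $\iota r^2\le d/8$. By Fano's inequality, every decoder fails with probability at least
$$1-\frac{d/8+\log2}{d\log2}>\frac18\ge\delta .$$
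For some point, the estimation error is therefore at least $gr/4$ with probability greater than $\delta$. ∎

### A.4 Proof of Proposition 2

In the first family of Appendix A.3, the conditional divergence of a reply does not depend on the model sent. Hence (11) also holds for an active adversary.

For the upper bound, use $n'=2d\lfloor n/(2d)\rfloor\ge n/2$ rounds and send each of $\pm Me_1,\dots,\pm Me_d$ equally often. With $T=I$, the matrix $Z$ is deterministic, $\bar x=-\theta_c^*$, and $V=M^2I/d$. Lemma 2 with $G_0=Z^\top Z$ gives $\|\Pi\Gamma\|^2\le C\rho^2D$ with probability at least $1-\delta$.

Choose $M^2=d\max\{R^2,4C\rho^2D\}$. Then Lemma 1 applies, and (6) gives $\|a\|^2\le2/n'$. Algorithm 1 therefore has squared error at most $C\rho^2D/n$. If this exceeds $R^2$, return $0$ instead. ∎
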